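\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}

\title{A short proof of consistency for the estimated absorption\\
features of a growth-fragmentation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the semi-parametric estimators that Aza\"\i s and Genadot proposed for
the absorption probability and the absorption time of a growth-fragmentation model,
and we give a short, self-contained proof of their consistency in $L^1$. The
transition operator is written as an average of affine changes of variable. Its
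norm and its estimation error then follow from the same one-line substitution, and
a geometric series finishes the proof. The argument needs fewer assumptions than
the original one and gives an explicit error bound.
\end{abstract}

\section{Introduction}

This note is concerned with a growth-fragmentation process $(X_t)_{t\geq0}$ that
increases exponentially above the level $1$ and cannot leave $\Gamma=[0,1]$. At the
times of a Poisson process with rate $\lambda$, it is multiplied by a random factor
with density $G$ on $[0,1]$. \citet{KP} introduced it to describe the capital of a
household exposed to a poverty trap. Given $X_0=x>1$, the quantities of interest
are the probability $p(x)$ of reaching $\Gamma$ and the probability $t_k(x)$ that
this happens at the $k^{\text{th}}$ jump. \citet{AG} built an estimator
$\widehat p_{n,m}$ of $p$ from $n$ observed jumps and $m$ iterations of an
estimated Fredholm equation. Their main result \citep[Theorem 3.6]{AG} says that
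the exact equation determines $p$ and that $\widehat p_{n,m}$ is consistent in
$L^1(1,\infty)$. Our purpose is to give a simpler proof of this theorem. The
companion result on $t_k$ \citep[Theorem 3.8]{AG} is obtained on the way.

The model belongs to the piecewise-deterministic Markov processes (PDMP's) of
\citet{Davis}. \citet{Henshaw} use the affine recursion of its post-jump locations
to write $p$ as the tail of a random series. They deduce a net profit condition,
and they also compute $p$ when $G$ is a power function. \citet{FC} studies the
time of absorption for the same family. These works do not address the
consistency of $\widehat p_{n,m}$, and the only earlier proof that we know is the
original one. The tools used below are classical. Lemma \ref{lem:norm} is the
usual bound for Hausdorff operators, that is, averages of dilations
\citep{Hardy,LM}, written for affine maps. Integrable solutions of functional
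equations built from such averages are studied by \citet{KM} and, by contraction
in $L^1$, by \citet{MZ}. In the compound Poisson risk model, \citet{GV} derive
continuity inequalities for the ruin probability from a contraction property. No
result of these papers is needed in our proofs.

We keep from \citet{AG} the space $L^1$, the contraction constant and the Neumann
series. The bulk of their proof is an analysis of the transition density
$\mathcal R(x,y)$ given in \eqref{eq:R}. They differentiate its integrand in
$\lambda$, control the resulting logarithmic factor uniformly on a compact set of
rates, and evaluate several double integrals (Lemmas A.3--A.5 there). They then
treat in turn the operator, the source term, the exact solution of the estimated
equation and its truncation. Two observations remove these steps. First, if one
integrates over the waiting time and the jump factor instead of the arrival
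point $y$, the unknown parameters appear only in the weight
$\lambda e^{-\lambda t}G(u)$, and the operator is linear in this weight. One
inequality thus bounds both the operator and its error, and no estimate on
$\mathcal R$ is required. Second, on $L^1(0,\infty)$ the source term is the image
of $\one_\Gamma$ under the same operator. All that remains is to compare the powers
of two operators.

Section \ref{sec:problem} describes the model and the estimators. Section
\ref{sec:main} states the results, the main one being Theorem \ref{thm:p}, and
Section \ref{sec:num} evaluates the constants on an example. The complete proof
occupies Appendices \ref{app:lemma} and \ref{app:proofs}. Appendix \ref{app:disc},
on which it does not depend, discusses the contraction condition.

\section{Problem formulation}\label{sec:problem}

We recall here the process and the estimators, in the notation of \citet{AG}.

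\subsection{A growth-fragmentation model}

Fix $r,\lambda>0$ and a probability density $G$ on $[0,1]$. The flow is
\[
\Phi(x,t)=1+(x-1)e^{rt}\quad\text{if }x>1,\qquad \Phi(x,t)=x\quad\text{if }x\in\Gamma .
\]
Let $S_1,Y_1,S_2,Y_2,\dots$ be independent, each $S_k$ being exponential with rate
$\lambda$ and each $Y_k$ having density $G$. Set
\[
Z_0=x,\qquad Z_k=Y_k\,\Phi(Z_{k-1},S_k)\quad(k\geq1).
\]
The process $(X_t)_{t\geq0}$ equals $Z_k$ at time $S_1+\dots+S_k$ and follows
$\Phi$ until the next jump. This is the PDMP with flow $\Phi$, jump rate $\lambda$
and jump kernel $x^{-1}G(y/x)\,dy$. It can enter $\Gamma$ only by a jump. Hence,
with $\tau=\inf\{k:Z_k\in\Gamma\}$, we have for $x>1$
\begin{equation}\label{eq:pt}
t_k(x)=\prob(\tau=k\,|\,Z_0=x)\qquad\text{and}\qquad p(x)=\sum_{k\geq1}t_k(x).
\end{equation}
Two constants will be used throughout,
\[
\gamma=\int_0^1\frac{G(u)}{u}\,du\qquad\text{and}\qquad
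\rho=\frac{\lambda\gamma}{\lambda+r},
\]
and we always assume that $\gamma<\infty$. The hypothesis $\gamma<1+r/\lambda$ of
the main theorem reads $\rho<1$.

\subsection{Semi-parametric framework}

The rate $r$ is known. From the first $n$ pairs $(S_k,Y_k)$ one computes an
estimator $\widehat\lambda_n>0$ of $\lambda$ and an estimator $\widehat G_n$ of
$G$. The latter may change sign and need not have integral one. We use two of the
conditions of \citet{AG}, under their original labels.
\begin{description}
\item[$(C_2^\lambda)$] $\widehat\lambda_n\to\lambda$ in probability.
\item[$(C_2^G)$] $\e_n:=\int_0^1|\widehat G_n(u)-G(u)|\,u^{-1}du\to0$ in probability.
\end{description}
Identities and inequalities involving the estimators are stated for a fixed outcome
in $\{\e_n<\infty\}$. On this event $\widehat G_n$ is integrable, and under
$(C_2^G)$ its probability tends to one.

For $x>1$ and $y>0$, let
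\begin{equation}\label{eq:R}
\mathcal R(x,y)=\frac{\lambda}{r}(x-1)^{\lambda/r}
\int_0^{(y/x)\wedge1}G(u)\,u^{\lambda/r}(y-u)^{-\lambda/r-1}\,du,
\end{equation}
and let $\widehat{\mathcal R}_n$ be the same expression with
$(\widehat\lambda_n,\widehat G_n)$ in place of $(\lambda,G)$. Put
\[
\widehat s_n(x)=\int_0^1\widehat{\mathcal R}_n(x,y)\,dy\qquad\text{and}\qquad
\widehat K_nh(x)=\int_1^\infty h(y)\,\widehat{\mathcal R}_n(x,y)\,dy .
\]
The estimators of \citet{AG} are
\begin{equation}\label{eq:est}
\widehat t_{k,n}=\widehat K_n^{k-1}\widehat s_n\qquad\text{and}\qquad
\widehat p_{n,m}=\sum_{k=0}^m\widehat K_n^k\widehat s_n=\sum_{k=1}^{m+1}\widehat t_{k,n}.
\end{equation}
Every function defined on $(1,\infty)$, including $p$ and $t_k$, is extended by
zero on $\Gamma$. We write $\|\cdot\|$ for the norm of $L^1(0,\infty)$ and for the
associated operator norm. For functions extended in this way, it is the norm of
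$L^1(1,\infty)$.

\section{Main results}\label{sec:main}

We first express the absorption features through a single operator, and then state
the convergence theorems. The proofs are in Appendix \ref{app:proofs}.

\subsection{Transition operator of the post-jump locations}

For Borel functions $w$ on $D=(0,\infty)\times(0,1)$ and $h$ on $(0,\infty)$, define
\begin{equation}\label{eq:A}
A_wh(x)=\iint_D h\big(u\,\Phi(x,t)\big)\,w(t,u)\,dt\,du\quad\text{if }x>1,
\qquad A_wh(x)=0\quad\text{if }x\in\Gamma .
\end{equation}
Let $A$ and $\widehat A_n$ be the operators corresponding to the weights
\[
W(t,u)=\lambda e^{-\lambda t}G(u)\qquad\text{and}\qquad
\widehat W_n(t,u)=\widehat\lambda_ne^{-\widehat\lambda_nt}\,\widehat G_n(u).
\]
The next statement connects them with \eqref{eq:R}. Its proof is the only place
where that formula is used.

\begin{proposition}\label{prop:rep}
For $x>1$, each of the identities
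\begin{equation}\label{eq:kernel}
Ah(x)=\int_0^\infty h(y)\,\mathcal R(x,y)\,dy,\qquad
\widehat A_nh(x)=\int_0^\infty h(y)\,\widehat{\mathcal R}_n(x,y)\,dy
\end{equation}
holds whenever the integral defining its left side converges absolutely. Moreover,
for all $k\geq1$,
\begin{equation}\label{eq:powers}
t_k=A^k\one_\Gamma\qquad\text{and}\qquad\widehat t_{k,n}=\widehat A_n^k\one_\Gamma .
\end{equation}
\end{proposition}

\noindent
The error on the operator is controlled linearly by the errors on the parameters.

\begin{proposition}\label{prop:norm}
We have $\|A\|\leq\rho$ and $\|\widehat A_n-A\|\leq\delta_n$, where
\[
\delta_n=\e_n+\frac{2\gamma}{\lambda}\,\big|\widehat\lambda_n-\lambda\big| .
\]
\end{proposition}

\subsection{Absorption probability}

The Fredholm equation for the absorption probability, with unknown $h$, is
\begin{equation}\label{eq:fred}
h(x)=\int_0^1\mathcal R(x,y)\,dy+\int_1^\infty h(y)\,\mathcal R(x,y)\,dy,\qquad x>1 .
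\end{equation}
The constant $1$ always solves it, so uniqueness refers to a function space. As in
\citet{AG}, this space is $L^1(1,\infty)$.

\begin{theorem}\label{thm:p}
Suppose that $\int_0^1G(u)\,u^{-1}du<1+r/\lambda$. Then $p$ is the only solution of
\eqref{eq:fred} in $L^1(1,\infty)$. On the event $\{\delta_n<1-\rho\}$, for all
$m\geq0$,
\begin{equation}\label{eq:bound}
\|\widehat p_{n,m}-p\|\;\leq\;\frac{\delta_n}{(1-\rho)(1-\rho-\delta_n)}
+\frac{\rho^{m+2}}{1-\rho}.
\end{equation}
In particular, if $(C_2^\lambda)$ and $(C_2^G)$ hold, then
$\|\widehat p_{n,m}-p\|\to0$ in probability as $n,m\to\infty$, with no relation
required between $n$ and $m$.
\end{theorem}

\begin{remark}
This contains Theorem 3.6 of \citet{AG}. There it is also assumed that $G$ is
bounded and that $\widehat\lambda_n$ stays in a fixed compact subset of
$(0,\infty)$, which is their condition $(C_1^\lambda)$.
\end{remark}

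\subsection{Distribution of the hitting time}

The following result contains Theorem 3.8 of \citet{AG}, and shows that the
condition $\rho<1$ can be dropped from it.

\begin{theorem}\label{thm:t}
For all $k\geq1$,
\begin{equation}\label{eq:boundt}
\|\widehat t_{k,n}-t_k\|\leq(\rho+\delta_n)^k-\rho^k .
\end{equation}
In particular, if $(C_2^\lambda)$ and $(C_2^G)$ hold, then
$\|\widehat t_{k,n}-t_k\|\to0$ in probability as $n\to\infty$.
\end{theorem}

\section{Numerical illustration}\label{sec:num}

In the example simulated by \citet{AG}, $\lambda=r=1$ and $G(u)=11u^{10}$, so that
$\gamma=1.1$, $\rho=0.55$ and $\delta_n=\e_n+2.2\,|\widehat\lambda_n-1|$. With
$m=10$ iterations, \eqref{eq:bound} gives
\[
\|\widehat p_{n,10}-p\|\leq9\,\delta_n+0.002\qquad\text{whenever }\delta_n\leq0.2 .
\]
As a check on the operator representation, Proposition \ref{prop:sharp} below gives
$\|t_k\|=0.05\times0.55^{k-1}$, and hence $\|p\|=1/9$. This agrees with the closed
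form of \citet{Henshaw}, which reduces here to $p(x)=x^{-10}$.

\appendix

\section{A technical lemma}\label{app:lemma}

\begin{lemma}\label{lem:norm}
Let $w$ be a Borel function on $D$ such that
\[
N(w):=\iint_D\frac{|w(t,u)|}{u\,e^{rt}}\,dt\,du<\infty .
\]
For $h\in L^1(0,\infty)$, the integral \eqref{eq:A} converges absolutely for almost
every $x>1$, and $\|A_wh\|\leq N(w)\,\|h\|$.
\end{lemma}

\begin{proof}
The map $x\mapsto u\,\Phi(x,t)$ is affine from $(1,\infty)$ onto $(u,\infty)$, with
slope $ue^{rt}$. Thus
\begin{equation}\label{eq:subst}
\int_1^\infty\big|h\big(u\,\Phi(x,t)\big)\big|\,dx
=\frac1{ue^{rt}}\int_u^\infty|h(y)|\,dy\leq\frac{\|h\|}{ue^{rt}} .
\end{equation}
Multiply by $|w(t,u)|$, integrate over $D$ and apply Tonelli's theorem.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:rep}}

Fix $x>1$ and $u\in(0,1)$, and replace the variable $t$ by $y=u+u(x-1)e^{rt}$,
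which ranges over $(ux,\infty)$. Then
\[
\lambda e^{-\lambda t}\,dt
=\frac\lambda r\left(\frac{u(x-1)}{y-u}\right)^{\lambda/r}\frac{dy}{y-u}.
\]
Since $y>ux$ means $u<y/x$, Fubini's theorem gives the first identity in
\eqref{eq:kernel}. The same computation with $(\widehat\lambda_n,\widehat G_n)$
gives the second.

As $\widehat W_n$ is integrable, $\widehat A_n$ preserves boundedness, and
\eqref{eq:kernel} applies to every bounded $h$. It shows that
$\widehat A_n\one_\Gamma=\widehat s_n$, and that $\widehat A_nh=\widehat K_nh$ when
$h$ vanishes on $\Gamma$. Hence $\widehat t_{k,n}=\widehat A_n^k\one_\Gamma$.
Finally, $W$ is the density of $(S_1,Y_1)$, so $Ah(x)=\E[h(Z_1)\,|\,Z_0=x]$ for
$x>1$. Therefore $t_1=A\one_\Gamma$ and, since $t_k$ vanishes on $\Gamma$, the
Markov property gives $t_{k+1}=At_k$. \qed

\subsection{Proof of Proposition \ref{prop:norm}}

We have $N(W)=\gamma\int_0^\infty\lambda e^{-(\lambda+r)t}dt=\rho$, so
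$\|A\|\leq\rho$ by Lemma \ref{lem:norm}. Next, writing $\ell=\widehat\lambda_n$,
\[
\widehat W_n-W=\ell e^{-\ell t}\,\big(\widehat G_n-G\big)(u)
+(\ell-\lambda)e^{-\lambda t}\,G(u)+\ell\big(e^{-\ell t}-e^{-\lambda t}\big)\,G(u).
\]
Each of the three factors depending on $t$ has constant sign, and their integrals
over $(0,\infty)$ are $1$, $\ell/\lambda-1$ and $1-\ell/\lambda$. Consequently,
\begin{equation}\label{eq:weights}
N(\widehat W_n-W)\leq\iint_D\frac{|\widehat W_n-W|}{u}\,dt\,du
\leq\e_n+2\gamma\,\Big|\frac\ell\lambda-1\Big|=\delta_n .
\end{equation}
Since $\widehat A_n-A=A_{\widehat W_n-W}$, Lemma \ref{lem:norm} gives the second
bound. \qed

\subsection{Proof of Theorems \ref{thm:p} and \ref{thm:t}}\label{ss:final}

Expand $\widehat A_n^k=\big(A+(\widehat A_n-A)\big)^k$ into $2^k$ ordered products
and remove the term $A^k$. By Proposition \ref{prop:norm},
\[
\|\widehat A_n^k-A^k\|\leq\sum_{j=1}^k\binom kj\delta_n^j\rho^{k-j}
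=(\rho+\delta_n)^k-\rho^k .
\]
As $\|\one_\Gamma\|=1$, this and \eqref{eq:powers} give \eqref{eq:boundt}. Under
$(C_2^\lambda)$ and $(C_2^G)$ we have $\delta_n\to0$ in probability, and Theorem
\ref{thm:t} follows.

Now let $\rho<1$. By \eqref{eq:pt} and \eqref{eq:powers},
$p=\sum_{k\geq1}A^k\one_\Gamma$. Hence $p$ is integrable, because
$\|A^k\one_\Gamma\|\leq\rho^k$, and $p=A(\one_\Gamma+p)$ by monotone convergence.
By \eqref{eq:kernel}, for $h\in L^1(1,\infty)$ equation \eqref{eq:fred} reads
$h=A(\one_\Gamma+h)$. So $p$ is a solution, and any solution $h$ in this space
satisfies $\|h-p\|=\|A(h-p)\|\leq\rho\|h-p\|$, which forces $h=p$.

Finally, \eqref{eq:est} and \eqref{eq:boundt} give
\[
\|\widehat p_{n,m}-p\|\leq\sum_{k=1}^{m+1}\|\widehat t_{k,n}-t_k\|+\sum_{k\geq m+2}\|t_k\|
\leq\sum_{k\geq1}\big[(\rho+\delta_n)^k-\rho^k\big]+\sum_{k\geq m+2}\rho^k .
\]
When $\delta_n<1-\rho$, summing the geometric series yields \eqref{eq:bound}. Under
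$(C_2^\lambda)$ and $(C_2^G)$, the probability of this event tends to one. The
first term in \eqref{eq:bound} does not depend on $m$ and tends to zero in
probability as $n\to\infty$. The second is deterministic and tends to zero as
$m\to\infty$. This proves Theorem \ref{thm:p}. \qed

\section{Discussion on the condition $\rho<1$}\label{app:disc}

The substitution \eqref{eq:subst} also shows that the hypothesis of Theorem
\ref{thm:p} is necessary for $p$ to lie in $L^1(1,\infty)$. The resulting value of
$\|p\|$ can alternatively be obtained by taking the mean of the random series in
\citet[Proposition 3.1]{Henshaw}.

\begin{proposition}\label{prop:sharp}
For all $k\geq1$, $\|t_k\|=\frac{\lambda(\gamma-1)}{\lambda+r}\,\rho^{k-1}$. In
particular, $p$ is integrable if and only if $\rho<1$.
\end{proposition}

\begin{proof}
In \eqref{eq:subst}, the integral $\int_u^\infty|h|$ equals $1-u$ for
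$h=\one_\Gamma$, and it equals $\|t_k\|$ for $h=t_k$. These functions are
nonnegative, so integrating against $W$ gives
$\|t_1\|=\lambda(\gamma-1)/(\lambda+r)$ and $\|t_{k+1}\|=\rho\|t_k\|$. The last
claim follows from $\gamma>1$ and $\|p\|=\sum_k\|t_k\|$.
\end{proof}

\noindent
When $\rho\geq1$, the same proof may still apply in another norm.

\begin{proposition}
For $1\leq q<\infty$, let $\rho_q=\E\big[(Y_1e^{rS_1})^{-1/q}\big]$. If $\rho_q<1$,
the conclusions of Theorem \ref{thm:p} hold with $L^q$ and $\rho_q$ in place of
$L^1$ and $\rho$, and with the same $\delta_n$. This is the case for all large $q$
if $r+\lambda\,\E[\log Y_1]>0$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:subst} to $|h|^q$. Minkowski's integral inequality then gives
\[
\|A_wh\|_q\leq\|h\|_q\iint_D|w(t,u)|\,(ue^{rt})^{-1/q}\,dt\,du .
\]
So $A$ has norm at most $\rho_q$ on $L^q(0,\infty)$. Since
$(ue^{rt})^{-1/q}\leq u^{-1}$, \eqref{eq:weights} shows that $\widehat A_n-A$ has
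norm at most $\delta_n$ there. As $\|\one_\Gamma\|_q=1$, Subsection \ref{ss:final}
applies unchanged. For the last claim, the convex function
$\theta\mapsto\E[(Y_1e^{rS_1})^{-\theta}]$ is finite on $[0,1]$ because
$\gamma<\infty$. At $0$ it equals $1$ and, by monotone convergence, has right
derivative $-\E[\log Y_1]-r/\lambda<0$.
\end{proof}

\noindent
The inequality $r+\lambda\,\E[\log Y_1]>0$ is the net profit condition of
\citet[Proposition 3.2]{Henshaw}, who show that absorption is certain when the
opposite strict inequality holds.

\end{document}
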